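# Exact Consistency Criteria for MMD and Energy Permutation Tests without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutation test based on the maximum mean discrepancy (MMD) keeps its level on any data. For an unbounded kernel, however, the characteristic property only concerns distributions with enough moments. We determine when the test is consistent against a fixed pair of distributions, for proportionally growing sample sizes and without moment assumptions. For every kernel $K$ with a separable reproducing kernel Hilbert space, the test with the biased statistic is consistent for all sample size ratios if and only if $t\Pr(\sqrt{K(Z,Z)}>t)$, under both distributions, is negligible compared with the MMD of the features clipped at norm $t$. For the energy test on $\mathbb R^d$, biased or unbiased, we give a necessary and sufficient condition for equal sample sizes, and one for each limiting ratio other than one. The critical tail index is $1/2$. With equal sample sizes, a nonzero shift of $X$ is detected consistently exactly when $\sqrt t\,\Pr(|X|>t)\to0$. If this quantity tends to infinity, the asymptotic power is at most the level.

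## 1 INTRODUCTION

The MMD test (Gretton et al., 2012) and the energy test (Székely and Rizzo, 2004; Baringhaus and Franz, 2004) are standard tools for comparing two samples. The second is the first with a particular unbounded kernel (Sejdinovic et al., 2013). Both are usually calibrated by permutations, which gives a valid level for every distribution. Their appeal rests on consistency: a bounded characteristic kernel (Sriperumbudur et al., 2010) detects every fixed alternative.

For unbounded kernels, Cribeiro-Ramallo, Kalinke and Szabó (2026) related the characteristic property to integral strict positive definiteness, $L_p$-universality and strong negative type. Their theory covers the distributions with $\mathbb E\sqrt{K(X,X)}<\infty$. The test can be run outside this class too, so one would like to know where the expressivity of a kernel actually yields power.

Earlier answers are partial. The original guarantees for the energy test assume first or second moments, although the energy distance extends to moments of order $1/2$ (Sejdinovic et al., 2013; Modeste and Dombry, 2024). General analyses of permutation tests give sufficient conditions for power (Kim et al., 2022; Dobriban, 2022). Kim et al. (2020) make the energy test powerless using a contamination that changes with the sample size, and other tests have been designed for weak moment conditions (Zou et al., 2026). We know of no earlier necessary and sufficient condition for a fixed pair of distributions and an unbounded kernel.

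Our **contributions** are as follows. Sample sizes grow proportionally throughout.

(i) For every kernel with a separable reproducing kernel Hilbert space (RKHS) and every pair of distributions, we characterize when the biased MMD test is consistent for all sample size ratios (Theorem 1). Under a tail alignment condition, the same criterion is exact for equal sample sizes.

(ii) We deduce where an unbounded kernel can be used (Corollary 2). If the bounded functions in its RKHS separate distributions, a weak first moment of $\sqrt{K(X,X)}$ suffices, and this cannot be relaxed. If a moment of order below one is infinite, the criterion fails whatever the second distribution is.

(iii) For the energy test we settle every pair of distributions on $\mathbb R^d$, separately for equal sample sizes and for each limiting ratio other than one (Theorem 4). The three conditions differ, and enlarging one sample can destroy consistency. For equal sample sizes and tails heavier than $t^{-1/2}$, the test has only trivial power against shifts (Theorem 6).

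Our criteria are modeled on the relative stability of random walks (Rogozin, 1976; Maller, 1978) and on the description of walks that diverge in probability by Kesten and Maller (1994). The main work is necessity, because a permutation test compares two dependent quadratic forms in a Hilbert space.

Section 2 fixes the notation and Section 3 states the results, which Table 1 summarizes. The appendices contain the proofs.

*Table 1: Exact conditions for consistency. The symbols are defined in Section 2.*

| Statement | Kernel and statistic | Sample sizes | Condition |
|---|---|---|---|
| Theorem 1 | separable RKHS, biased | all ratios | $t\tau(t)=o(s(t))$ |
| Theorem 4 | energy, either | $X$-majority | $tF(t)^2=o(\mathcal E(t))$ |
| Theorem 4 | energy, either | $Y$-majority | $tG(t)^2=o(\mathcal E(t))$ |
| Theorem 4 | energy, either | equal | $t\Pr(K(X,Y)>t)=o(\mathcal E(t))$ |

## 2 NOTATIONS

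**General:** We write $f\asymp g$ if $f/g$ stays between two positive constants. The $L_p$ norm of a real random variable is $\|\cdot\|_p$, the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and $o_{\Pr}$ refers to convergence in probability. Unless stated otherwise, $X\sim P$ and $Y\sim Q$ are independent.

**Kernels:** Let $K$ be a measurable kernel on a measurable space, with a separable RKHS $\mathcal H_K$ and feature map $\phi(x)=K(\cdot,x)$. Let $\mathcal P_1(K)$ be the set of $P$ with $\mathbb E\|\phi(X)\|<\infty$. The kernel is $\mathcal P_1(K)$-characteristic if $P\mapsto\mathbb E\phi(X)$ is injective on this set. For $t>0$ put

$$\tau_P(t)=\Pr(\|\phi(X)\|>t),\qquad \tau=\tau_P+\tau_Q,$$

$$\phi_t=\min\{1,t/\|\phi\|\}\,\phi,\qquad s(t)=\|\mathbb E\phi_t(X)-\mathbb E\phi_t(Y)\|.$$

The clipped MMD $s(t)$ exists for all $P$ and $Q$.

**Permutation tests:** Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent. The pooled sample is $Z_1,\dots,Z_N$, where $N=n+m$. The *biased* statistic is

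$$T=\Big\|\frac1n\sum_i\phi(X_i)-\frac1m\sum_j\phi(Y_j)\Big\|^2,$$

and the *unbiased* statistic is

$$T=\frac{\sum_{i\ne j}K(X_i,X_j)}{n(n-1)}+\frac{\sum_{i\ne j}K(Y_i,Y_j)}{m(m-1)}-\frac{2\sum_{i,j}K(X_i,Y_j)}{nm}.$$

The $p$-value $\hat p$ is the fraction of permutations $\pi$ of the pooled sample whose statistic satisfies $T^\pi\ge T$.

A *design* is a sequence $(n,m)=(n_r,m_r)$, $r\ge1$, with $n_r/r\to\lambda_1$ and $m_r/r\to\lambda_2$ for some $\lambda_1,\lambda_2\in(0,\infty)$. It is *$X$-majority* if $\lambda_1>\lambda_2$, *$Y$-majority* if $\lambda_1<\lambda_2$, and *balanced* if $n_r=m_r$ for all $r$. In a balanced design the two statistics give the same test. Indeed, given the pooled data, both are increasing affine functions of the sum of $K$ over distinct pairs within the samples.

The test is *consistent* in a design if $\Pr(\hat p\le\alpha)\to1$ for every $\alpha>0$, that is, if $\mathbb E\hat p\to0$. This also describes the usual Monte Carlo test with a fixed number $M$ of random permutations, at any single level $\alpha\in[\frac1{M+1},1)$. Its type II error lies between $\mathbb E\hat p^M$ and $M\,\mathbb E\hat p$.

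**Energy distance:** The energy test on $\mathbb R^d$ uses

$$K(x,y)=\tfrac12(|x|+|y|-|x-y|),\qquad\text{so that}\quad 0\le K(x,y)\le\min\{|x|,|y|\}. \tag{1}$$

Let $\omega$ be the uniform measure on the unit sphere, scaled so that $\int\langle\theta,x\rangle_+\,d\omega(\theta)=|x|$, and let $\Omega$ be its total mass. Averaging the one-dimensional case over directions gives the classical half-space formula

$$K(x,y)=\int_0^\infty\!\!\int \mathbf 1\{\langle\theta,x\rangle>u\}\,\mathbf 1\{\langle\theta,y\rangle>u\}\,d\omega(\theta)\,du. \tag{2}$$

Put $F(t)=\Pr(|X|>t)$, $G(t)=\Pr(|Y|>t)$, $H=F+G$, and

$$\mathcal E(t)=\int_0^t\!\!\int\big[\Pr(\langle\theta,X\rangle>u)-\Pr(\langle\theta,Y\rangle>u)\big]^2d\omega(\theta)\,du.$$

When first moments exist, $2\mathcal E(\infty)$ is the usual energy distance. In general $0\le\mathcal E'\le\Omega H^2$ almost everywhere. If $P\ne Q$, then $\mathcal E(t)>0$ for large $t$, since otherwise almost all one-dimensional projections of $P$ and $Q$ would agree.

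## 3 RESULTS

### 3.1 General Kernels

Our first theorem compares the tail of the features with the clipped MMD.

**Theorem 1** (Consistency of the MMD test; see Appendix A.1). *For any $P$ and $Q$, the following are equivalent.*

*(i) The clipped MMD satisfies*

$$s(t)>0\ \text{ for all large } t\qquad\text{and}\qquad \lim_{t\to\infty}\frac{t\,\tau(t)}{s(t)}=0. \tag{C}$$

*(ii) The test is consistent in every design, with either statistic.*

*(iii) The biased test is consistent in some $X$-majority design and in some $Y$-majority design.*

*Suppose in addition that, for some $c_0>0$ and all large $t$,*

$$\Pr\big(\|\phi(X)\|,\|\phi(Y)\|\in(t,t/c_0],\ K(X,Y)\ge c_0t^2\big)\ge c_0\,\tau(t)^2. \tag{T}$$

*Then (i)–(iii) are also equivalent to (iv) consistency in some balanced design.*

We can now identify the classes of distributions on which a kernel gives a consistent test. Let

$$\mathcal P_w(K)=\{P: t\,\tau_P(t)\to0\}\supseteq\mathcal P_1(K).$$

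**Corollary 2** (Domain of consistency; see Appendix A.2).

*(a) If $\mathbb E\|\phi(X)\|^p=\infty$ for some $p\in(0,1)$, then (C) fails for every $Q$. Hence (C) holds for all $P\ne Q$ iff $K$ is bounded and characteristic.*

*(b) Condition (C) holds for all distinct $P,Q\in\mathcal P_1(K)$ iff $K$ is $\mathcal P_1(K)$-characteristic.*

*(c) If the bounded functions in $\mathcal H_K$ separate probability measures, then (C) holds for all distinct $P,Q\in\mathcal P_w(K)$.*

*(d) If $P\notin\mathcal P_w(K)$, then (C) fails for every $Q$ with $\int\|\phi\|\,d|P-Q|<\infty$.*

**Remark 3.**

(a) **Relationship to existing results:** For $K(x,y)=xy$ and $Q=\delta_0$, condition (C) is the classical criterion for relative stability. The "if" part of Corollary 2(b) also follows from the law of large numbers in $\mathcal H_K$. The hypothesis of Corollary 2(c) is borrowed from Barp et al. (2024), who use it for separation by the population MMD.

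(b) **Universality does not give consistency:** The kernel $e^{xy}$ on $\mathbb R$ is $L_p$-universal for all $p\in[1,\infty)$ (Cribeiro-Ramallo et al., 2026). Yet Corollary 2(a) applies to the centered normal law with variance $2$. For every $Q$, the biased test is then inconsistent in at least one of the designs $(r,2r)$ and $(2r,r)$.

(c) **Consistency with zero MMD:** Take $K(x,y)=xy$ and $Q=\delta_0$. Let $X$ be centered and bounded below, with $\Pr(X>t)\sim1/(t\log^2t)$. Then $s(t)\sim1/\log t$, so (C) holds although the mean embeddings coincide.

(d) **Fractional Brownian kernels:** Let $K(x,y)=\frac12(|x|^\gamma+|y|^\gamma-|x-y|^\gamma)$ on $\mathbb R^d$, with $0<\gamma<2$. Up to a constant factor,

$$K(x,y)=\int_0^\infty\big(1-e^{-u|x|^2}-e^{-u|y|^2}+e^{-u|x-y|^2}\big)\,u^{-1-\gamma/2}\,du.$$

Each integrand is a kernel. The part $u\in[1,2]$ is bounded and characteristic, and its RKHS is contained in $\mathcal H_K$. So Corollary 2(c) applies.

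Now let $P\ne Q$ have densities of order $|x|^{-d-\nu}$ at infinity, as Student laws do. Restricting $X$ and $Y$ to a ball of radius $R/2$ centered at distance $2R$ from the origin, with $R=t^{2/\gamma}$, verifies (T). Thus the balanced test is consistent for $\nu>\gamma/2$ and inconsistent for $\nu<\gamma/2$.

### 3.2 The Energy Test

For the kernel (1) we can treat each balanced or majority design separately, and (T) is not needed.

**Theorem 4** (Consistency of the energy test; see Appendix A.3). *Let $P\ne Q$ be any distributions on $\mathbb R^d$. Fix a balanced or majority design and put*

$$B(t)=\begin{cases}F(t)^2&\text{in an $X$-majority design},\\ G(t)^2&\text{in a $Y$-majority design},\\ \Pr(K(X,Y)>t)&\text{in a balanced design}.\end{cases}$$

*With either statistic, the energy test is consistent in this design iff*

$$\lim_{t\to\infty}\frac{t\,B(t)}{\mathcal E(t)}=0. \tag{3}$$

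*In an arbitrary design, (3) with $B=H^2$ is sufficient.*

**Corollary 5** (The threshold $1/2$; see Appendix A.4). *Let $P\ne Q$, and use either statistic.*

*(a) If $\sqrt t\,H(t)\to0$, the energy test is consistent in every design.*

*(b) If $\mathcal E(\infty)<\infty$, this condition is also necessary in each balanced or majority design. This covers the case where $Q$ is a translate of $P$.*

*(c) If $G=o(F)$, the test is consistent in balanced and $Y$-majority designs. If also $\mathbb E|X|^p=\infty$ for some $p\in(0,1/2)$, it is inconsistent in every $X$-majority design.*

Beyond the threshold, the loss of power can be total.

**Theorem 6** (Trivial power; see Appendix A.5). *Suppose that $\sqrt t\,F(t)\to\infty$ and that $P$ and $Q$ have a coupling with $\mathbb E|X-Y|<\infty$. In a balanced design, the energy test satisfies $\limsup\Pr(\hat p\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.*

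**Remark 7.**

(a) **Stable laws:** Any two distinct Cauchy laws are distinguished consistently. Against shifts of a stable law, the balanced test is consistent exactly when the index exceeds $1/2$. Its power is trivial when the index is below $1/2$.

(b) **More data can hurt:** Let $P$ be Pareto with index $1/3$ and let $Q$ be normal. The test is consistent with sample sizes $(r,r)$ and $(r,2r)$, but not with $(2r,r)$. In particular, Theorem 1(iii) needs both designs, and (T) cannot simply be dropped.

(c) **Scope:** For general kernels we do not characterize consistency in a single design, except in the balanced case under (T). For the energy test with $n/m\to1$ but $n\ne m$, we give only a sufficient condition.

## A PROOFS

We begin with a reduction shared by all the proofs. For a uniform random permutation $\pi$, we have $\mathbb E\hat p=\Pr(T^\pi\ge T)$. The permutation exchanges $k$ of the $X$'s with $k$ of the $Y$'s, where $k$ is hypergeometric with mean $nm/N$ and variance at most $N$. Call $k$ *typical* if $|k-nm/N|\le N^{2/3}$. This has probability tending to one.

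Given $k$, exchangeability within the samples lets us assume that $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$ are the *swapped* observations. Let $T'$ be the statistic after this swap, and write

$$W=N^2(T-T')=\sum_{i,j}w_{ij}K(Z_i,Z_j).$$

Thus the test is consistent if $\Pr(W\le0)\to0$ uniformly over typical $k$. It is inconsistent if this probability is bounded away from zero, uniformly over typical $k$, along a subsequence of $r$. Lemma B.1 describes the weights $w_{ij}$.

The swapped and unswapped parts of the two samples form four *groups*, each of size $\asymp r$. All estimates below hold for large $r$, uniformly over typical $k$. The constants $c,C>0$ do not depend on $r$, $k$, $t$ or the auxiliary parameters $\eta,\ell,L$. How large $r$ must be may depend on $\eta,\ell,L$.

### A.1 Proof of Theorem 1

Clearly (ii) implies (iii) and (iv).

**(i) $\Rightarrow$ (ii).** For $u<t$ we have $\|\phi_t-\phi_u\|\le(t-u)\mathbf 1\{\|\phi\|>u\}$. So $s$ is Lipschitz, with $|s'|\le\tau$ almost everywhere. Condition (C) gives $s'(t)=o(s(t)/t)$, and hence

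$$s(t)=t^{o(1)},\qquad (ts(t))'=(1+o(1))\,s(t). \tag{A.1}$$

Since $u\tau(u)=o(s(u))$ and $ts(t)\to\infty$, it follows that

$$v(t):=\mathbb E\|\phi_t(X)\|^2+\mathbb E\|\phi_t(Y)\|^2=2\int_0^tu\,\tau(u)\,du=o(ts(t)).$$

The function $t/s(t)$ is eventually continuous and tends to infinity. We can therefore choose $t\to\infty$ with $t=Ns(t)$. Then $N\tau(t)\to0$, so with probability tending to one no observation is clipped. Lemma B.2 with $\psi=\phi_t$ gives

$$\Pr(W\le0)\le N\tau(t)+\frac{C\,v(t)}{Ns(t)^2}=N\tau(t)+\frac{C\,v(t)}{ts(t)}\to0.$$

**(iii) $\Rightarrow$ (i), and (iv) $\Rightarrow$ (i) under (T).** Suppose that (C) fails. Fix the two designs in (iii), or the design in (iv), and use the biased statistic. We show that one of these designs is inconsistent.

Call an observation *heavy* if its feature has norm greater than $t$, and *light* otherwise. Let $W_0$ have the law of $W$ given that all observations are light. Let $\mu_X,\mu_Y$ be the means of the light features, and define $\Theta,\sigma,\rho$ from the light features as in Lemma B.3.

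First suppose that $\tau$ eventually vanishes. Then $s$ is eventually constant, so $\tau(t)=s(t)=0$ for some $t>0$. Fix this $t$ and let $r\to\infty$. If both covariance operators vanish, then $W=0$ and the test is inconsistent. Otherwise $\rho\ge\sigma\to\infty$, and Case 1 below applies.

If $\tau$ never vanishes, there is a sequence $t\to\infty$ with $s(t)\le Ct\tau(t)$. Take $r=\lceil1/\tau(t)\rceil$. Since $\|\mathbb E\phi_t(X)-\mu_X\|\le2t\tau_P(t)$, and likewise for $Y$,

$$r\|\mu_X-\mu_Y\|\le r\big(s(t)+2t\tau(t)\big)\le Ct. \tag{A.2}$$

So Lemma B.3 applies. Along a subsequence, one of the following two cases holds.

*Case 1: $\rho/t^2\to\infty$.* The number $\beta$ of Lemma B.1 has opposite signs in the two majority designs, and is zero in a balanced one. Pass to a subsequence on which $\Theta$ has a constant sign, and choose the design with $\beta\Theta\le0$. Lemma B.3 gives

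$$\mathbb EW_0\le Ct^2=o(\rho),\qquad\|W_0\|_2\ge c\rho,\qquad\|W_0\|_4\le C\rho.$$

By Hölder's inequality, $\|W_0\|_1\ge\|W_0\|_2^3/\|W_0\|_4^2\ge c\rho$. The negative part of $W_0$ therefore has mean $\frac12(\|W_0\|_1-\mathbb EW_0)\ge c\rho$. Cauchy–Schwarz gives $\Pr(W_0<0)\ge c$. All observations are light with probability at least $c$, so $\Pr(W<0)\ge c$.

*Case 2: $\rho\le Ct^2$.* We condition on a set $I$ of bounded size being exactly the set of heavy indices. With $\phi_i=\phi(Z_i)$,

$$W=W'+2\sum_{i\in I}\langle\phi_i,\Gamma_i\rangle+\sum_{i,j\in I}w_{ij}\langle\phi_i,\phi_j\rangle,\qquad\Gamma_i=\sum_{j\notin I}w_{ij}\phi_j, \tag{A.3}$$

where $W'$ contains the terms with $i,j\notin I$. Both $W'$ and the $\Gamma_i$ are independent of the heavy features, and $\Gamma_i$ depends on $i$ only through its group.

A light feature has expected norm $o(t)$, because $\int_0^t\tau=o(t)$. Together with $\sum_jw_{ij}=0$ and (A.2), this gives $\|\mathbb E\Gamma_i\|\le Ct$. Hence, for every unit vector $e$,

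$$\mathbb E\langle e,\Gamma_i\rangle^2\le Ct^2+C\sigma\le Ct^2. \tag{A.4}$$

Replacing the heavy features in (A.3) by independent light ones produces a copy of $W_0$. By (A.4), this copy equals $W'+o_{\Pr}(t^2)$. Since $\|W_0\|_2\le Ct^2$, we conclude that

$$\Pr(W'\le Ct^2)\ge3/4. \tag{A.5}$$

For (iii), assume by symmetry that $\tau_P(t)\ge\tau(t)/2$ along a subsequence. Use the $X$-majority design, in which $\beta\le-c$. Fix an integer $L$. By Lemma B.4(b), for some $\ell\le L$ the sum $V$ of $\ell$ independent heavy $X$-features satisfies $\|V\|\ge t\sqrt L/2$ with probability at least $2^{-L}$.

Let $I$ consist of $\ell$ swapped $X$'s. By (A.3)–(A.5), given $V$, with probability at least $1/2$,

$$W\le Ct^2+Ct\|V\|-c\|V\|^2.$$

For a large fixed $L$, this is negative whenever $\|V\|\ge t\sqrt L/2$. By Lemma B.4(a), the heavy indices form a set of the required kind with probability bounded away from zero. So the test is inconsistent.

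For (iv), condition (T) gives $\tau_P\asymp\tau_Q\asymp\tau$. Let $I$ consist of $\ell$ swapped $X$'s and $\ell$ unswapped $Y$'s, with feature sums $V$ and $V'$. Require each of the $\ell^2$ pairs to satisfy the event in (T). By Lemma B.4(a) and (c), such a configuration has probability bounded away from zero.

On this event, $\|V\|,\|V'\|\le\ell t/c_0$, and the last sum in (A.3) equals $-16\langle V,V'\rangle\le-16c_0\ell^2t^2$. With conditional probability at least $1/2$ we thus have

$$W\le Ct^2+C\ell t^2-16c_0\ell^2t^2,$$

which is negative for a large fixed $\ell$. ∎

### A.2 Proof of Corollary 2

**Part (a).** By (A.1), condition (C) implies $\tau(t)\le t^{-1+o(1)}$, so all moments of order below one are finite. If $K$ is unbounded, choose points $x_j$ with $\|\phi(x_j)\|\ge4^j$. Then $\sum_{j\ge1}2^{-j}\delta_{x_j}$ has no feature moment of order $1/2$. If $K$ is bounded, then for large $t$ we have $\tau(t)=0$, and $s(t)$ is the MMD.

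**Part (b).** For $P,Q\in\mathcal P_1(K)$, we have $t\tau(t)\to0$, and $s(t)$ tends to the MMD. This proves sufficiency.

Conversely, let $P\ne Q$ have the same mean embedding, so that $s(t)\to0$. If $K$ is bounded, (C) fails. Otherwise choose $x_j$ with $\|\phi(x_j)\|=2t_j$, $t_j\ge j$ and $s(t_j)\le2^{-j}$. Let $R$ be the probability measure proportional to $\sum_j2^{-j}t_j^{-1}\delta_{x_j}$. Then $R\in\mathcal P_1(K)$ and $t_j\tau_R(t_j)\ge c\,s(t_j)$. The pair $(P+R)/2$, $(Q+R)/2$ has clipped MMD $s/2$, and so it violates (C).

**Part (c).** Choose a bounded $f\in\mathcal H_K$ with $\int f\,d(P-Q)\ne0$. By dominated convergence,

$$\|f\|_{\mathcal H_K}\,s(t)\ge\Big|\int f\min\{1,t/\|\phi\|\}\,d(P-Q)\Big|\to\Big|\int f\,d(P-Q)\Big|>0.$$

Since $t\tau(t)\to0$, (C) holds.

**Part (d).** Here $s(t)\le\int\|\phi\|\,d|P-Q|$ is bounded, while $t\tau(t)\not\to0$. ∎

### A.3 Proof of Theorem 4

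By symmetry we need not treat $X$-majority designs separately. Now call $z$ *heavy* if $|z|>t$.

Split (2) at $u=t$ to write $K=K^{\le t}+K^{>t}$, and correspondingly $W=W^{\le t}+W^{>t}$. Both kernels are pointwise nonnegative, and $K^{>t}$ vanishes unless both arguments are heavy. The kernel $K^{\le t}$ has the feature map

$$\psi(z)=\mathbf 1\{0<u\le t,\ \langle\theta,z\rangle>u\}\in L_2(d\omega\,du).$$

Put $A(t)=\sup_{u\le t}uH(u)^2$. Since $\|\psi(z)\|^2\le\Omega\min\{|z|,t\}$, the quantities of Lemma B.2 satisfy

$$\|\Delta\|^2=\mathcal E(t),\qquad v\le\Omega\int_0^tH(u)\,du\le2\Omega\sqrt{tA(t)}. \tag{A.6}$$

**Sufficiency.** Assume (3). Lemma B.5 gives $A(t)\le C\mathcal E(t)$ for large $t$. Fix $\eta>0$. Since $\mathcal E$ is continuous and $\mathcal E(t)=o(t)$, we can choose $t\to\infty$ with $t=\eta N^2\mathcal E(t)$. Lemma B.2 and (A.6) give

$$\Pr\Big(W^{\le t}<\frac t{2\eta}\Big)\le\frac{C\sqrt{t\,\mathcal E(t)}}{N\mathcal E(t)}=C\sqrt\eta. \tag{A.7}$$

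By (3) and the monotonicity of $\mathcal E$, we also have $N^2B(\varepsilon t)\to0$ for each fixed $\varepsilon\in(0,1]$. We claim that the negative part of $W^{>t}$ is $o_{\Pr}(t)$.

- If $B=H^2$, then $NH(t)\to0$. With probability tending to one no observation is heavy, and $W^{>t}=0$.
- In a $Y$-majority design, $NG(t)\to0$. With probability tending to one only $X$'s are heavy, and then $W^{>t}\ge0$ by Lemma B.1(e).
- In a balanced design, Lemma B.1(e) gives $W^{>t}\ge-C\sum_{i,j}K^{>t}(X_i,Y_j)$. Outside an event of probability at most $N^2B(\varepsilon t)\to0$, each summand is at most $\varepsilon t$. The expected number of nonzero summands is at most $N^2H(t)^2\le N^2A(t)/t\le C/\eta$. As $\varepsilon$ is arbitrary, the sum is $o_{\Pr}(t)$.

The claim and (A.7) give $\limsup\Pr(W\le0)\le C\sqrt\eta$. Now let $\eta\downarrow0$.

**Necessity.** Put $b(t)=tB(t)$ and $b^*(t)=\sup_{u\le t}b(u)$. If (3) fails, there are $t_j\to\infty$ with $b(t_j)\ge c\,\mathcal E(t_j)$.

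We can also arrange that $b^*(t_j)\le Cb(t_j)$. If $b$ is bounded, this already holds, because $\mathcal E(t_j)$ is bounded away from zero. Otherwise replace $t_j$ by a point $u_j\le t_j$ with $b(u_j)\ge b^*(t_j)/2$. Then $u_j\to\infty$, $b^*(u_j)\le2b(u_j)$, and $\mathcal E(u_j)\le\mathcal E(t_j)\le Cb(u_j)$.

Along the resulting sequence, Lemma B.5 gives $\mathcal E(t)+A(t)\le CtB(t)$. Since $A(t)\ge tH(t)^2$ and $B\le H^2$, we obtain

$$B(t)\asymp H(t)^2,\qquad\mathcal E(t)+A(t)\le CtH(t)^2. \tag{A.8}$$

Take $r=\lceil1/H(t)\rceil$. Let $D,D'$ be the sums in Lemma B.2, and put $S=\sum_i\|\psi(Z_i)\|^2$. By that lemma, (A.6) and (A.8),

$$\mathbb E\big(\|D\|^2+\|D'\|^2+S\big)\le Ct. \tag{A.9}$$

The same bound holds given that all observations are light, since that event has probability at least $c$.

Fix $\ell$ and consider the following event.

- In a $Y$-majority design, the heavy observations are exactly $\ell$ swapped $Y$'s.
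- In a balanced design, they are exactly $\ell$ swapped $X$'s and $\ell$ unswapped $Y$'s, and $K(X_i,Y_j)>t$ for all $\ell^2$ pairs among them.

In the first case, (A.8) gives $G\asymp H$. In the second, $B\le FG$ by (1), so $F\asymp G\asymp H$ and $B/(FG)\ge c$. By Lemma B.4, the event has probability bounded away from zero in both cases.

Condition on this event and on the heavy observations. Deleting at most $2\ell$ terms from an all-light sample changes $D$ and $D'$ by $o_{\Pr}(\sqrt t)$, because $\int_0^tH=o(t)$. By (A.9), with probability at least $1/2$, the light parts of $D$ and $D'$ therefore have norm at most $C\sqrt t$, and the light part of $S$ is at most $Ct$.

Terms of $W$ with a light index involve only $K^{\le t}$, and $\|\psi\|\le\sqrt{\Omega t}$. Their total is thus at most $C\ell t$. For the unbiased statistic this uses Lemma B.1(d).

It remains to bound the terms with two heavy indices. In a balanced design we may use the biased statistic, and they sum to at most $-16\ell^2t$.

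In a $Y$-majority design their weights are at most $-c$ off the diagonal, and nonpositive on it. For a heavy $y$, the function $\psi(y)$ has integral at least $t$, over a domain of measure $\Omega t$. Cauchy–Schwarz gives, for the heavy observations,

$$\sum_{i\ne j}K(Y_i,Y_j)\ge\Big\|\sum_i\psi(Y_i)\Big\|^2-\ell\Omega t\ge\frac{\ell^2t}{\Omega}-\ell\Omega t.$$

In both designs, $W\le C\ell t-c\ell^2t$ with probability bounded away from zero. For a large fixed $\ell$ this is negative, so the test is inconsistent. ∎

### A.4 Proof of Corollary 5

**Part (a)** is the last statement of Theorem 4.

**Part (b).** If the test is consistent, then $tB(t)\to0$. By Lemma B.5, $a(t)=tH(t)^2$ is bounded. We also have $tB_0(t)\to0$ for the function $B_0$ of that lemma. In majority designs this follows from $tB_0(t)\le\sqrt{a(t)\,tB(t)}$. Now (B.1) gives $\limsup a\le\frac12\limsup a$, so $a\to0$.

By (2), the half-space indicators of $x$ and $y$ are at $L_1$ distance $|x-y|$. Hence $\mathcal E(\infty)\le\mathbb E|X-Y|$ for every coupling, which covers translates.

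**Part (c).** For each $\varepsilon>0$ there is $C_\varepsilon$ with $\sup_{u\le t}uG(u)^2\le C_\varepsilon+\varepsilon A(t)$. Lemma B.5 then gives $A(t)\le C\mathcal E(t)$ for large $t$. Both $tG^2$ and $tFG$ are $o(tH^2)$, so (3) holds in balanced and $Y$-majority designs.

If also $tF^2=o(\mathcal E)$, then $\mathcal E'\le\Omega H^2=o(\mathcal E/t)$. Thus $\mathcal E(t)=t^{o(1)}$ and $F(t)\le t^{-1/2+o(1)}$, so all moments of order below $1/2$ are finite. ∎

### A.5 Proof of Theorem 6

Couple each $Y_j$ with $\tilde Y_j\sim P$ so that $\mathbb E|Y_j-\tilde Y_j|<\infty$. Take these pairs i.i.d. and independent of the $X$'s. A tilde marks quantities computed with $\tilde Y_j$ in place of $Y_j$. The modified data satisfy the null hypothesis, so $\Pr(\tilde p\le\alpha)\le\alpha$ for all $\alpha$.

The biased statistic is a sum of the distances $|Z_i-Z_j|$ with coefficients $\pm1/(2n^2)$. For every permutation,

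$$|T^\pi-\tilde T^\pi|\le e_n:=\frac2n\sum_j|Y_j-\tilde Y_j|,$$

and $e_n$ is bounded in probability. Moreover, $\mathbb E|\hat p-\tilde p|\le\Pr(|\tilde T-\tilde T^\pi|\le2e_n)$. It therefore suffices to show that $|\tilde T-\tilde T^\pi|\to\infty$ in probability.

By Lemma B.1(c), given $k$, this difference has the law of

$$\frac4{n^2}\sum_{i\le k<j}\varepsilon_i\varepsilon_j\langle\zeta_i,\zeta_j\rangle,\qquad\zeta_i=\phi(X_i)-\phi(\tilde Y_i). \tag{A.10}$$

Here the independent uniform signs $\varepsilon_i$ can be inserted because the $\zeta_i$ are independent and symmetric.

Fix $R>0$ and put $t=Rn^2$, so that $nF(t)\to\infty$. Partition the sphere into finitely many sets of diameter at most one. If the directions of $x$ and $y$ lie in the same set, the triangle inequality gives $K(x,y)\ge\frac12\min\{|x|,|y|\}$.

Choose the set most likely to contain the direction of $X$ given $|X|>t$. Call $i$ *good* if $X_i$ points into this set, $|X_i|>t$, and $|\tilde Y_i|\le t/8$. For good $i$ and $j$, (1) gives $\langle\zeta_i,\zeta_j\rangle\ge t/4$. The numbers $g$ and $g'$ of good indices with $i\le k$ and $i>k$ both tend to infinity in probability.

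Condition on the data. For each good $i\le k$, Theorem C.1 shows that the row sum $\sum_{j>k}\varepsilon_j\langle\zeta_i,\zeta_j\rangle$ has absolute value below $t/4$ with probability at most $1/\sqrt{g'}$. By Markov's inequality, outside an event of probability at most $2/\sqrt{g'}$, at least $g/2$ row sums have absolute value at least $t/4$.

Now apply Theorem C.1 to the signs with $i\le k$. The probability that (A.10) has absolute value below $R$ is at most $2/\sqrt{g'}+\sqrt{2/g}$, which tends to zero in probability. ∎

## B AUXILIARY RESULTS

Let $c_i=N/n$ if $Z_i$ is an $X$, and $c_i=-N/m$ if it is a $Y$. Let $c_i'$ be the corresponding coefficient after the swap, and put $\beta=N^2(n^{-2}-m^{-2})$.

**Lemma B.1** (The weights). *For the biased statistic, $w_{ij}=c_ic_j-c_i'c_j'$, and (a)–(c) hold.*

*(a) $|w_{ij}|\le C$ and $\sum_jw_{ij}=0$.*

*(b) The weight is $\beta$ for two swapped $X$'s, $-\beta$ for two swapped $Y$'s, and $0$ for two unswapped observations, including when $i=j$. It is at least $1$ for two members of one sample of which exactly one is swapped.*

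*(c) If $n=m$, the weight of a swapped $X$ and an unswapped $Y$ is $-8$. Moreover, $W=16\langle\sum_{i\le k}\zeta_i,\sum_{j>k}\zeta_j\rangle$, where $\zeta_i=\phi(X_i)-\phi(Y_i)$.*

*(d) The unbiased weights vanish on the diagonal and differ from the biased ones by at most $C(\mathbf 1\{i=j\}+1/N)$. For any vectors $\psi_i$, the two versions of $\sum w_{ij}\langle\psi_i,\psi_j\rangle$, over any set of pairs, thus differ by at most $C\sum_i\|\psi_i\|^2$.*

*(e) For either statistic, pairs of $X$'s have nonnegative weight if $n\le m$, and pairs of $Y$'s do if $m\le n$.*

*Proof.* The biased $W$ equals $\|\sum c_i\phi(Z_i)\|^2-\|\sum c_i'\phi(Z_i)\|^2$, and $\sum c_i=\sum c_i'=0$. Substitution gives (a)–(c). For (d), use $\frac1{n(n-1)}-\frac1{n^2}=O(N^{-3})$ and $(\sum_i\|\psi_i\|)^2\le N\sum_i\|\psi_i\|^2$. For (e), a pair has the largest possible coefficient in $T$ when it lies within the smaller sample. ∎

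Part (c) is a quadratic analogue of the link between sign changes and subsample sums in Hartigan (1969).

**Lemma B.2** (Signal and variance). *Let $\psi$ be a bounded feature map. Put $\Delta=\mathbb E\psi(X)-\mathbb E\psi(Y)$, $v=\mathbb E\|\psi(X)\|^2+\mathbb E\|\psi(Y)\|^2$, $D=\sum c_i\psi(Z_i)$ and $D'=\sum c_i'\psi(Z_i)$. Then*

$$\mathbb E\|D\|^2+\mathbb E\|D'\|^2\le C(N^2\|\Delta\|^2+Nv).$$

*If $\Delta\ne0$, then for either statistic,*

$$\Pr\Big(\sum_{i,j}w_{ij}\langle\psi(Z_i),\psi(Z_j)\rangle<\tfrac12N^2\|\Delta\|^2\Big)\le\frac{Cv}{N\|\Delta\|^2}.$$

*Both bounds are uniform in $\psi$.*

*Proof.* We have $\mathbb ED=N\Delta$ and $\mathbb ED'=(1-k/n-k/m)N\Delta$, where the scalar factor tends to zero. Both sums have variance at most $CNv$, which gives the first bound.

The correction in Lemma B.1(d) has expected absolute value at most $CNv$. By Markov's inequality, outside an event of the stated probability, $\|D\|\ge0.9N\|\Delta\|$, $\|D'\|\le0.2N\|\Delta\|$, and the correction is at most $0.2N^2\|\Delta\|^2$ in absolute value. Finally, $0.81-0.04-0.2>1/2$. ∎

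In the next lemma, the term with $\Theta$ reflects the known sensitivity of unbalanced permutation tests to unequal variances (Romano, 1990).

**Lemma B.3** (Moments of the quadratic form). *Let $\phi_i=\mu_i+\xi_i$ be independent vectors of norm at most $t$, identically distributed within each sample. Denote their means by $\mu_X,\mu_Y$ and their covariance operators by $\Sigma_X,\Sigma_Y$. Assume $r\|\mu_X-\mu_Y\|\le Ct$, and put*

$$\Theta=r(\operatorname{tr}\Sigma_X-\operatorname{tr}\Sigma_Y),\qquad\sigma=r\|\Sigma_X+\Sigma_Y\|_{\rm HS},\qquad\kappa^2=r\big(\operatorname{Var}\|\xi_X\|^2+\operatorname{Var}\|\xi_Y\|^2\big).$$

*Let $\rho=|\Theta|+\sigma+\kappa$ in a majority design, and $\rho=\sigma$ in a balanced design. With the biased weights, $W_0=\sum w_{ij}\langle\phi_i,\phi_j\rangle$ satisfies*

$$\mathbb EW_0=\beta k\Theta/r+O(t^2),\qquad\rho\le C(\|W_0\|_2+t^2),\qquad\|W_0\|_4\le C(\rho+t^2).$$

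*Proof.* By Lemma B.1(a), the vectors $b_i=\sum_jw_{ij}\mu_j$ have norm at most $Ct$, and $\sum w_{ij}\langle\mu_i,\mu_j\rangle=O(t^2)$. Lemma B.1(b) then gives the formula for the mean. Write $W_0-\mathbb EW_0=U_1+U_2+U_3$, where

$$U_1=2\sum_i\langle\xi_i,b_i\rangle,\qquad U_2=\sum_iw_{ii}\big(\|\xi_i\|^2-\mathbb E\|\xi_i\|^2\big),\qquad U_3=2\sum_{i<j}w_{ij}h_{ij},$$

and $h_{ij}=\langle\xi_i,\xi_j\rangle$.

We have $\|U_1\|_2\le Ct\sqrt\sigma\le C(t^2+\sigma)$. In a majority design $\|U_2\|_2\asymp\kappa$, and in a balanced design $U_2=0$. Also,

$$\|U_3\|_2^2=4\sum_{i<j}w_{ij}^2\operatorname{tr}(\Sigma_i\Sigma_j)\asymp\sigma^2,$$

where the lower bound uses the last statement of Lemma B.1(b). The constant $\mathbb EW_0$, the sum $U_1+U_2$, and $U_3$ are orthogonal. So each has $L_2$ norm at most $\|W_0\|_2$, which proves the bound on $\rho$.

The variable $U_1+U_2$ is a sum of independent centered terms bounded by $Ct^2$. Expanding its fourth power gives $\|U_1+U_2\|_4\le C(\|U_1+U_2\|_2+t^2)$.

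Each term in the expansion of $\mathbb EU_3^4$ corresponds to a loopless multigraph with four edges, and vanishes if a vertex has degree one. With $q=\sigma/r$, the remaining types satisfy:

- a quadruple edge: $\mathbb Eh_{12}^4\le16t^4q^2$;
- two disjoint double edges: $\mathbb Eh_{12}^2h_{34}^2\le q^4$;
- two adjacent double edges: $\mathbb Eh_{12}^2h_{13}^2=\mathbb E\langle\xi_1,\Sigma_2\xi_1\rangle\langle\xi_1,\Sigma_3\xi_1\rangle\le4t^2q^3$;
- a triangle with a doubled edge: the same bound, since $2|h_{13}h_{23}|\le h_{13}^2+h_{23}^2$;
- a four-cycle: $|\operatorname{tr}(\Sigma_1\Sigma_2\Sigma_3\Sigma_4)|\le q^4$.

A type with $j$ vertices occurs $O(r^j)$ times. Hence $\mathbb EU_3^4\le C(t^4\sigma^2+t^2\sigma^3+\sigma^4)$, which completes the proof. ∎

**Lemma B.4** (Configurations of heavy observations).

*(a) Let $X$ and $Y$ be heavy with probabilities $p_X$ and $p_Y$, where $p_X+p_Y\to0$ and $r=\lceil1/(p_X+p_Y)\rceil$. Prescribe a bounded number of heavy observations in each of the four groups. Suppose that each sample with a positive prescribed number has heavy probability at least $c(p_X+p_Y)$. Then the configuration has probability bounded away from zero.*

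*(b) Let $V_1,\dots,V_L$ be i.i.d. Hilbert space vectors of norm greater than $t$. For some $1\le\ell\le L$, we have $\Pr(\|V_1+\dots+V_\ell\|\ge t\sqrt L/2)\ge2^{-L}$.*

*(c) If $\Pr((X,Y)\in E)=q$, then $\Pr\big((X_i,Y_j)\in E\text{ for all }i,j\le\ell\big)\ge q^{\ell^2}$.*

*Proof.* (a) The four counts are independent binomials with bounded means and success probabilities tending to zero. Those with a positive prescribed value have means bounded away from zero.

(b) For a uniformly random subset $J$ of $\{1,\dots,L\}$,

$$\mathbb E_J\Big\|\sum_{i\in J}V_i\Big\|^2\ge\frac14\sum_i\|V_i\|^2.$$

So some nonempty subset always has a sum of norm at least $t\sqrt L/2$. A union bound over the subsets and exchangeability give the claim.

(c) Condition on the $X_i$ and apply Jensen's inequality. This bounds the probability below by $\Pr((X_i,Y)\in E\text{ for all }i\le\ell)^\ell$. Conditioning on $Y$ and applying Jensen's inequality again bounds the inner probability below by $q^\ell$. ∎

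**Lemma B.5** (Tails and truncated energy). *For the kernel (1), put $a(t)=tH(t)^2$, $A(t)=\sup_{u\le t}a(u)$ and $B_0(t)=\Pr(K(X,Y)>t)$. There are $\delta\in(0,1]$ and $C$, depending only on $d$, such that for all $t>0$,*

$$a(t)\le\tfrac12a(t/4)+C\big[\mathcal E(t/2)-\mathcal E(t/4)\big]+CtB_0(\delta t). \tag{B.1}$$

*For each $B\in\{B_0,F^2,G^2,H^2\}$, it follows that*

$$A(t)\le C\mathcal E(t)+C\sup_{u\le t}uB(u). \tag{B.2}$$

*Proof.* Let $K^J$ be the part of (2) with $u\in J=[t/4,t/2]$. Expanding the square in $\mathcal E$ gives

$$\mathcal E(t/2)-\mathcal E(t/4)+2\,\mathbb EK^J(X,Y)=\int_J\!\int\big[\Pr(\langle\theta,X\rangle>u)^2+\Pr(\langle\theta,Y\rangle>u)^2\big]\,d\omega\,du.$$

Put $\omega_0=\omega\{\theta:\theta_1\ge1/2\}>0$. For $u\in J$ we have $\int\Pr(\langle\theta,X\rangle>u)\,d\omega\ge\omega_0F(t)$, and likewise for $Y$. By Cauchy–Schwarz, the right side is at least $c_1a(t)$, where $c_1=\omega_0^2/(8\Omega)$.

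Next, $K^J\le\min\{K,\Omega t/4\}$, and $K^J$ vanishes unless both arguments have norm greater than $t/4$. Hence

$$\mathbb EK^J(X,Y)\le\delta tH(t/4)^2+\tfrac14\Omega tB_0(\delta t)=4\delta\,a(t/4)+\tfrac14\Omega tB_0(\delta t).$$

Choosing $\delta=\min\{1,c_1/16\}$ proves (B.1).

Take suprema in (B.1) and absorb the finite term $A(t)/2$. This proves (B.2) for $B=B_0$. For $B=G^2$, use

$$uB_0(u)\le uF(u)G(u)\le\varepsilon\,a(u)+uG(u)^2/\varepsilon$$

with a small $\varepsilon$, and absorb again. The case $B=F^2$ is symmetric, and the case $B=H^2$ is immediate. ∎

## C EXTERNAL RESULTS

**Theorem C.1** (Littlewood–Offord inequality; Erdős, 1945). *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Suppose that at least $g\ge1$ of the real numbers $a_1,\dots,a_n$ have absolute value at least $u>0$. Then*

$$\Pr\Big(\Big|\sum_i\varepsilon_ia_i\Big|<u\Big)\le2^{-g}\binom g{\lfloor g/2\rfloor}\le g^{-1/2}.$$
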